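# The box discrepancy of the Alon–Mansour set in fixed dimension, for almost all primes

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(p-1)^2$ vectors $(y,yx,\dots,yx^{n-1})$, $x,y\in Z_p^*$, approximate the volume of every axis parallel box in $Z_p^n$. For fixed $n\ge 3$ the known bound on the error is $O(\log^n p/p)$. We show that the logarithmic factors can be removed for almost all primes: $p$ times the largest error has bounded moments, and it has a limiting distribution with a doubly exponential tail. They cannot be removed entirely for all primes. The error is $\Omega((\log\log p)^2/p)$ infinitely often, and for $n\ge6$, under the generalized Riemann hypothesis, it is $\Omega((\log\log p)^n/p)$ infinitely often.

## 1 Introduction

For an odd prime $p$ let

$$A_p^n=\{(y,yx,\dots,yx^{n-1})\mid x,y\in Z_p^*\}.$$

An *interval* is a set of cyclically consecutive elements of $Z_p$, and a *box* is a product of $n$ intervals. For a box $B$ put

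$$ERR_p(B)=\frac{|B\cap A_p^n|}{(p-1)^2}-\frac{|B\cap (Z_p^*)^n|}{(p-1)^n}.$$

**Definition 1** The box discrepancy of $A_p^n$ is $D_p=\max_B|ERR_p(B)|$.

For $n=2$ we have $D_p=0$. Throughout the paper $n\ge3$ is fixed. The letters $c,C$ denote positive constants that may change from line to line. These, and all implied constants, may depend on $n$.

Alon and Mansour [AM95] proved that the nontrivial Fourier coefficients of $A_p^n$ are at most $\frac{n-1}{p-1}$ in absolute value, and deduced that boxes are approximated with error $O(\log^n p/p)$. A random set of the same size has error of order $1/p$. We ask whether the logarithms belong to the set or only to the proof. The answer depends on the prime.

**Theorem 1.1** *Fix $n\ge3$. For all $X\ge3$ and $\lambda\ge1$, the fraction of odd primes $p\le X$ with $D_p>\lambda/p$ is*

$$O\left(e^{-c\lambda^{1/n}}+e^{-c\sqrt{\log X}}\right).$$

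*In particular, each moment of $pD_p$ over $p\le X$ is bounded independently of $X$. Moreover, $D_p\ge c/p$ for every odd prime.*

Thus, however slowly $\psi(p)$ tends to infinity, $c/p\le D_p\le\psi(p)/p$ for a set of primes of density one.

**Theorem 1.2** *Fix $n\ge3$. If $p$ is a uniformly random odd prime up to $X$, then $pD_p$ converges in distribution, as $X\to\infty$, to a random variable $\Delta$. For all large $\lambda$,*

$$\exp\left(-e^{C\lambda^{1/\kappa}}\right)\le\Pr[\Delta\ge\lambda]\le\exp\left(-e^{c\lambda^{1/n}}\right),$$

*where $\kappa=n$ if $n\ge6$, and $\kappa=2$ if $3\le n\le5$.*

**Theorem 1.3** *For fixed $n\ge3$ there are infinitely many primes with $D_p\ge c(\log\log p)^2/p$. For fixed $n\ge6$, assuming the Riemann hypothesis for Dedekind zeta functions, there are infinitely many primes with $D_p\ge c(\log\log p)^n/p$.*

If $x$ and $y$ may vanish and the vectors are divided by $p$, one gets the $p$-set of Hua and Wang [HW81]. Its star discrepancy $D_p^*$ satisfies $D_p^*\le D_p+O(1/p)$ and $D_p=O(D_p^*+1/p)$. Hence the upper bounds of Theorem 1.1, and Theorem 1.3, hold for $D_p^*$ as well. For fixed $n$, the best earlier bound we know of is $D_p^*\le\frac np(\frac2\pi\log p+\frac75)^n$, in the form given by Dick and Pillichshammer [DP26].

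Other works on this set treat the dependence on the dimension [DP15, DP26], the mean square error over boxes [DHP20], and a randomly shifted variant [DD26]. We do not address the dependence on $n$. Our aim is the true order for this particular set; in fixed dimension, sets with much smaller discrepancy are classical.

The closest precedents concern character sums. If $B$ restricts only the coordinates $y$ and $yx^2$, then $(p-1)^2ERR_p(B)$ is a product of two sums of Legendre symbols over intervals. For such sums, bounded moments are due to Montgomery and Vaughan [MV79], and large values to Paley [Pal32] and Bateman and Chowla [BC50]. Doubly exponential tails for character sums appear in [BGGK18, Lam22]. The first assertion of Theorem 1.3 is the classical large values argument, applied to these boxes.

For general boxes the Legendre symbol is replaced by the number of roots of a polynomial modulo $p$, and multiplicativity and quadratic reciprocity are lost. In their place we use a quantitative form of Hilbert's irreducibility theorem [Wal05, PS22] and the averaged Chebotarev theorem of Lemke Oliver and Smith [LS24].

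## 2 Fourier coefficients and Galois groups

### 2.1 The Fourier expansion

Write $d=n-1$ and $e(\theta)=e^{2\pi i\theta}$. For $\alpha=(\alpha_0,\dots,\alpha_d)\in\mathbb Z^n$ put

$$P_\alpha(x)=\sum_i\alpha_ix^i,\qquad\|\alpha\|=\max_i|\alpha_i|,\qquad\rho(\alpha)=\prod_i\max(1,|\alpha_i|).$$

Let $\mathcal W$ be the set of $\alpha\in\mathbb Z^n$ with at least two nonzero coordinates. Define

$$f_p(\alpha)=|\{x\in Z_p^*\mid P_\alpha(x)=0\}|-1$$

if $\alpha\not\equiv\vec0\pmod p$, and $f_p(\alpha)=0$ otherwise. Note that $|f_p(\alpha)|\le n$.

Let $0<\|\alpha\|<p/2$. Summing over $y$ first, as in [AM95], shows that the average of $e(\langle\alpha,z\rangle/p)$ over $z\in A_p^n$ is $(pf_p(\alpha)+1)/(p-1)^2$. Its average over $(Z_p^*)^n$ is $(1-p)^{-s}$, where $s$ is the number of nonzero coordinates of $\alpha$. Let $g_p(\alpha)$ be $p$ times the difference of these averages. Then $g_p=0$ outside $\mathcal W$, and $g_p=f_p+O(1/p)$ on $\mathcal W$. By Fourier inversion,

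$$p\,ERR_p(B)=\sum_{\alpha\in\mathcal W,\ \|\alpha\|<p/2}c_B(\alpha)g_p(\alpha),\qquad c_B(\alpha)=p^{-n}\sum_{z\in B}e(-\langle\alpha,z\rangle/p).\tag{1}$$

The coefficient $c_B(\alpha)$ is a product over the sides of $B$. At a frequency $0<|t|<p/2$, the side $\{u,\dots,v-1\}$ contributes

$$\bigl(e(-tu/p)-e(-tv/p)\bigr)\,\frac{1-i\cot(\pi t/p)}{2p}.\tag{2}$$

In particular $|c_B(\alpha)|\le1/\rho(\alpha)$.

For $H\ge2$, split the sum of $c_B(\alpha)f_p(\alpha)$, over the range in (1), into the parts $\|\alpha\|<H$ and $\|\alpha\|\ge H$. Let $U_p(H)$ and $T_p(H)$, respectively, be the maxima over $B$ of their absolute values. Then

$$|pD_p-U_p(H)|\le T_p(H)+O(\log^np/p),\qquad U_p(H)=O(\log^nH).\tag{3}$$

### 2.2 Free vectors

Let $\Gamma=\mathrm{Gal}(\overline{\mathbb Q}/\mathbb Q)$, with its Haar probability measure, and let $\Gamma_L$ be the subgroup fixing a field $L$. For $\alpha\in\mathcal W$ let $V_\alpha$ be the set of nonzero complex roots of $P_\alpha$, let $K_\alpha=\mathbb Q(V_\alpha)$, and put

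$$\chi_\alpha(\sigma)=|\{\xi\in V_\alpha\mid\sigma\xi=\xi\}|-1\qquad(\sigma\in\Gamma).$$

This is the character of a representation of dimension $|V_\alpha|-1\le d-1$.

Let $N_\alpha$ be the product of the highest and lowest nonzero coefficients of $P_\alpha$ and the discriminant of its primitive squarefree part. Then $0<|N_\alpha|\le(2\|\alpha\|)^C$. A prime $p\nmid N_\alpha$ is unramified in $K_\alpha$ and satisfies

$$f_p(\alpha)=\chi_\alpha(\mathrm{Frob}_p).\tag{4}$$

**Definition 2** A vector $\alpha\in\mathcal W$ is *free* over a Galois number field $L$ if $\Gamma_L$ acts transitively on $V_\alpha$.

**Claim 2.1** *If $\alpha$ is free over $L$, then $\chi_\alpha$ has mean zero on every coset of $\Gamma_L$. If $\alpha$ is not free over $L$, then it is not free over $L\cap K_\alpha$.*

**Proof:** In the first case, a random element of a coset fixes each $\xi\in V_\alpha$ with probability $1/|V_\alpha|$. For the second assertion, $\Gamma_L$ and $\Gamma_{L\cap K_\alpha}$ have the same image in $\mathrm{Gal}(K_\alpha/\mathbb Q)$. $\square$

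Write $\mathrm{disc}\,K$ for the absolute value of the discriminant. We use two standard facts about number fields of bounded degree.

* If the primes that ramify in $K$ have product $s$, then $\mathrm{disc}\,K\le(2s)^{O(1)}$.
* By Minkowski's theorem, $K$ is generated by an algebraic integer whose minimal polynomial has coefficients of size at most $(2\,\mathrm{disc}\,K)^{O(1)}$. In particular, for $Y\ge2$ there are at most $Y^{O(1)}$ fields with $\mathrm{disc}\,K\le Y$.

We also use two deeper results. The first is a weak form of [PS22, Theorem 1.1], which sharpens [Wal05].

**Theorem 2.2** *Fix $m$, and let $M\ge2$. Let $\Phi\in\mathbb Z[T,Y]$ be irreducible over $\mathbb Q$, of positive degree in $Y$ and total degree at most $m$, with coefficients at most $M^m$ in absolute value. Then $\Phi(t,Y)$ is irreducible over $\mathbb Q$ for all but $O_m(M^{2/3})$ integers $|t|\le M$.*

The second is contained in [LS24, Definition 1.8 and Theorem 1.9], and is unconditional.

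**Theorem 2.3** *Fix $m\ge2$ and $0<\varepsilon<1$. There is a set of "bad" fields, $O(Y^{2\varepsilon})$ of which have discriminant at most $Y$, with the following property. Let $K\ne\mathbb Q$ be a Galois field of degree at most $m$ that is not bad, let $\psi$ be a faithful irreducible character of $\mathrm{Gal}(K/\mathbb Q)$, and let $X\ge(\log\mathrm{disc}\,K)^C$. Then*

$$\Bigl|\sum_{p\le X,\ p\text{ unramified}}\psi(\mathrm{Frob}_p)\Bigr|\le\frac X{\log X}\,e^{-c\sqrt{\log X}}.$$

*The constants depend only on $m$ and $\varepsilon$.*

We now show that most vectors on an axis parallel line are free, even over the fields of a few of their translates. Given an index $j$ and a nonzero $\beta\in\mathbb Z^n$ with $\beta_j=0$, let $\beta(t)$ be the vector obtained by putting $t$ in coordinate $j$. For $t\ne0$ it lies in $\mathcal W$.

**Lemma 2.4** *Fix $m$. For all $j,\beta$ as above there is a set $\Lambda\subset\mathbb C$, with $0\in\Lambda$ and $|\Lambda|\le n$, such that the following holds. Let $M\ge\max(2,\|\beta\|)$, and let $K$ be a Galois field of degree at most $m$ with $\mathrm{disc}\,K\le M^m$. Let $h_1,\dots,h_r$, where $0\le r\le3$, be integers outside $\Lambda-\Lambda$ with $|h_i|\le2M$. Then, for all but $O_m(M^{2/3})$ integers $|t|\le M$, the vector $\beta(t)$ is free over*

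$$K\,K_{\beta(t+h_1)}\cdots K_{\beta(t+h_r)}.$$

**Proof:** The Laurent polynomial $\varphi(x)=-P_\beta(x)/x^j$ is not constant. Let $\Lambda$ consist of $0$ and the critical values of $\varphi$ on $\mathbb C^*$. Let $F_0(T,x)$ be $P_\beta(x)+Tx^j$ divided by the largest possible power of $x$. For $t\notin\Lambda$ the roots of $F_0(t,x)$ are simple and form the fiber $\varphi^{-1}(t)$. These fibers form a connected covering of $\mathbb C\setminus\Lambda$, since the total space is $\mathbb C^*$ minus a finite set.

We may assume that the $h_i$ are distinct. Let $g$ be the minimal polynomial of an integral generator of $K$, with coefficients of size $M^{O(1)}$, and put

$$F(T,x)=g(x)\,F_0(T,x)\prod_{i=1}^rF_0(T+h_i,x).$$

This polynomial is separable over $\mathbb Q(T)$. Let $G$ be its Galois group, which contains its monodromy group.

By assumption, $\Lambda$ is disjoint from every $\Lambda-h_i$. Remove all these sets from $\mathbb C$, and take standard generators of the fundamental group, one loop around each removed point. The loops around points outside $\Lambda$ act trivially on the roots of $F_0(T,x)$. Hence the loops around points of $\Lambda$ generate a group that is transitive on these roots. The latter loops fix the roots of all other factors of $F$. Thus the subgroup of $G$ fixing all the other roots is transitive on the roots of $F_0(T,x)$.

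It remains to show that $F(t,x)$ has group $G$ for all but $O(M^{2/3})$ values of $t$. This is the usual resolvent argument (compare [CD17]). Let $a(T)$ be the leading coefficient of $F$, and let $x_1,\dots,x_N$ be its roots. Choose integers $k_i=O(1)$ such that the $N!$ sums $a\sum_ik_ix_{\pi(i)}$, $\pi\in S_N$, are distinct. This is possible because a nonzero polynomial of bounded degree cannot vanish on a sufficiently large bounded grid.

The monic polynomial having these sums as roots lies in $\mathbb Z[T,Y]$, and has bounded degree and coefficients of size $M^{O(1)}$. The same is then true of a monic irreducible factor $\Phi$. Each sum generates the splitting field, so $\deg_Y\Phi=|G|$.

For all but $O(1)$ values of $t$, the polynomial $F(t,x)$ is separable of degree $N$ and none of $t,t+h_i$ is zero. Specialization then identifies its Galois group with a subgroup of $G$, respecting the factorization of $F$. Its splitting field contains a root of $\Phi(t,Y)$. So the subgroup is all of $G$ whenever $\Phi(t,Y)$ is irreducible, and Theorem 2.2 completes the proof. $\square$

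## 3 The bound for almost all primes

Let $E_{p\le X}$ denote the average over odd primes $p\le X$. There are more boxes than primes, so we avoid a union bound over the boxes and remove the maximum by a fourth moment. For $j,\beta$ as above put

$$S_p(j,\beta,M)=\max_\theta\Bigl|\sum_{|t|\le M}f_p(\beta(t))\,e(t\theta)\Bigr|.$$

**Lemma 3.1** *If $M$ is an integer and $\max(2,\|\beta\|)\le M\le X$, then*

$$E_{p\le X}\,S_p(j,\beta,M)=O\left(M^{23/24}+Me^{-c\sqrt{\log X}}\right).$$

**Proof:** We may assume that $X$ is large. The square of the trigonometric sum has at most $4M+1$ terms. Applying the Cauchy–Schwarz inequality to its coefficients gives

$$S_p(j,\beta,M)^4\le(4M+1)\sum_{t,h,h'}\ \prod_{i=0}^3f_p(\beta(t_i)),\tag{5}$$

where $(t_0,t_1,t_2,t_3)=(t,t+h,t+h',t+h+h')$ and all $|t_i|\le M$.

Choose $m=m(n)$ so that every subfield of a compositum of four fields $K_\alpha$ with $\|\alpha\|\le M$ has degree at most $m$ and discriminant at most $M^m$. Apply Theorem 2.3 with $\varepsilon=1/(12m)$. Let $\mathcal B$ consist of $\mathbb Q$ and the bad Galois fields of degree at most $m$ and discriminant at most $M^m$. Then $|\mathcal B|=O(M^{1/6})$.

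Call $(t,h,h')$ *regular* if all $t_i$ are nonzero and $\beta(t_0)$ is free over $KK_{\beta(t_1)}K_{\beta(t_2)}K_{\beta(t_3)}$ for every $K\in\mathcal B$. There are $O(M^2)$ triples in which one of $h,h',h+h'$ lies in $\Lambda-\Lambda$. For any other pair $h,h'$, Lemma 2.4 excludes $O(M^{1/6}M^{2/3})$ values of $t$. So only $O(M^{3-1/6})$ triples are not regular.

Fix a regular triple. The character $\Psi=\prod_i\chi_{\beta(t_i)}$ is a sum of at most $d^4$ irreducible characters. Let $\psi$ be one of them, and let $K$ be the fixed field of its kernel.

Suppose that $K\in\mathcal B$. The function $\overline\psi\prod_{i\ge1}\chi_{\beta(t_i)}$ is constant on the cosets of $\Gamma_L$, where $L=KK_{\beta(t_1)}K_{\beta(t_2)}K_{\beta(t_3)}$. By Claim 2.1, $\chi_{\beta(t_0)}$ has mean zero on each of these cosets. Therefore $\langle\Psi,\psi\rangle=0$, a contradiction.

Hence $K$ is neither $\mathbb Q$ nor bad. Since $\log\mathrm{disc}\,K\le m\log X$, Theorem 2.3 applies to $\psi$. Only $O(\log M)$ primes divide one of the $N_{\beta(t_i)}$, so (4) gives

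$$E_{p\le X}\prod_{i=0}^3f_p(\beta(t_i))=O\left(e^{-c\sqrt{\log X}}\right).$$

The average of (5) is thus $O(M^{4-1/6}+M^4e^{-c\sqrt{\log X}})$, and the lemma follows by Hölder's inequality. $\square$

**Lemma 3.2** *For all $H\ge2$ and $X\ge3$,*

$$E_{p\le X}\,T_p(H)=O\left(H^{-1/25}+e^{-c\sqrt{\log X}}\right).$$

**Proof:** Group the vectors $\alpha$ in the sum defining $T_p(H)$ according to three data:

* the power of two $M$ with $M/2\le\|\alpha\|<M$;
* the first index $j$ with $|\alpha_j|=\|\alpha\|$;
* the nonzero vector $\beta$ obtained by replacing $\alpha_j$ with $0$.

Here $H<M\le X$. Within a group, $t=\alpha_j$ runs over at most two intervals, on which $M/2\le|t|<\min(M,p/2)$.

Convolution with a Dirichlet kernel shows that the sum of $f_p(\beta(t))e(t\theta)$ over any subinterval of $[-M,M]$ is $O(S_p(j,\beta,M)\log M)$. On our two intervals, the second factor in (2) has size and total variation $O(1/M)$. By partial summation the group contributes

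$$O\left(\frac{\log M}{M\rho(\beta)}\,S_p(j,\beta,M)\right),$$

uniformly in $B$. For given $M$ and $j$, the sum of $1/\rho(\beta)$ is $O(\log^{n-1}M)$. By Lemma 3.1,

$$E_{p\le X}T_p(H)\le C\sum_M\log^nM\left(M^{-1/24}+e^{-c\sqrt{\log X}}\right),$$

where $M$ runs over the powers of two in $(H,X]$. This gives the lemma, with a smaller $c$. $\square$

**Proof of Theorem 1.1:** By (3), $pD_p\le C_0\log^nH+T_p(H)$ for some constant $C_0$. We may assume that $\lambda$ is large. Choose $H$ with $C_0\log^nH=\lambda/2$. Then $pD_p>\lambda$ implies $T_p(H)>1$, and the first assertion follows from Lemma 3.2 and Markov's inequality. Since $pD_p=O(\log^nX)$ for all $p\le X$, integrating this tail bound up to $O(\log^nX)$ bounds every moment.

For the last assertion, (1) shows that $c_B(\alpha)g_p(\alpha)$ is a Fourier coefficient of the function $s\mapsto p\,ERR_p(B+s)$. Its absolute value is therefore at most $pD_p$. Take $P_\alpha=1-x^2$, for which $g_p(\alpha)=p^2/(p-1)^2$. Let $B$ have the side $\{0,\dots,(p-1)/2\}$ in coordinates $0$ and $2$, and $Z_p$ elsewhere. Then $|c_B(\alpha)|\ge c$. $\square$

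## 4 The limiting distribution

### 4.1 Existence

A *real box* is a product of $n$ half-open arcs of $\mathbb R/\mathbb Z$, where the whole circle is allowed. For a real box $B$ put $\hat B(\alpha)=\int_Be(-\langle\alpha,z\rangle)\,dz$, so that $|\hat B(\alpha)|\le1/\rho(\alpha)$. The set $B'=\{z\in Z_p^n\mid z/p\in B\}$ is a box, every box arises in this way, and

$$c_{B'}(\alpha)=\hat B(\alpha)+O(H/p)\qquad\text{for }\|\alpha\|<H.\tag{6}$$

For $H$ a power of two and $\sigma\in\Gamma$ define

$$\Delta_H(\sigma)=\sup_B\Bigl|\sum_{\alpha\in\mathcal W,\ \|\alpha\|<H}\hat B(\alpha)\chi_\alpha(\sigma)\Bigr|.$$

This is a class function on a finite quotient of $\Gamma$. By (4) and (6), for fixed $H$ we have $U_p(H)=\Delta_H(\mathrm{Frob}_p)+o(1)$ as $p\to\infty$.

For $H'\ge H$ we have $|U_p(H)-U_p(H')|\le T_p(H)+T_p(H')$. Chebotarev's theorem and Lemma 3.2 therefore give $E|\Delta_H-\Delta_{H'}|=O(H^{-1/25})$. Hence $\Delta_H$ converges in $L^1(\Gamma)$ to a random variable $\Delta$.

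Let $\phi$ be a bounded $1$-Lipschitz function. By (3), Lemma 3.2 and Chebotarev's theorem,

$$\limsup_{X\to\infty}\bigl|E_{p\le X}\phi(pD_p)-E\phi(\Delta)\bigr|=O(H^{-1/25}).$$

Since $H$ is arbitrary, $pD_p$ converges in distribution to $\Delta$.

### 4.2 The upper bound on the tail

A *cell* is a set $\Omega=J_0\times\dots\times J_d\subset\mathcal W$ in which each $J_i$ is either $\{0\}$ or of the form $\pm\{2^l,\dots,2^{l+1}-1\}$. Its *size* is $\max_i|J_i|$. There are $O(\log^{n-1}2M)$ cells of size $M$. The range of summation in $\Delta_H$ is the disjoint union of the cells of size less than $H$. On a cell $\Omega$ we have $|\hat B(\alpha)|\le1/|\Omega|$.

To get concentration we need freeness over a compositum of many fields.

**Lemma 4.1** *Let $\Omega$ be a cell of size $M\ge2$, and let $e^{\sqrt{\log M}}\le k\le M$. Let $L$ be a compositum of at most $k$ fields $K_\gamma$, $\gamma\in\Omega$. Then the fraction of $\alpha\in\Omega$ that are not free over $L$ is $O((\log k/\log M)^{2n+2})$.*

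**Proof:** Put $b=2n+2$, and let $\alpha$ be uniform in $\Omega$. Let $\Sigma$ be the set of primes that ramify in $L$. Then $|\Sigma|=O(k\log M)=O(k^2)$.

Divide $P_\alpha$ by the largest possible power of $x$, and let $R(\alpha)$ be the product of the leading coefficient, the constant term and the discriminant of the result. On $\Omega$, this is an integer polynomial in the nonzero coordinates, of degree less than $2n$ and with bounded coefficients. Let $s(\alpha)$ be the product of the primes of $\Sigma$ that divide $R(\alpha)$. Every prime that ramifies in $L\cap K_\alpha$ divides $s(\alpha)$.

Consider the Galois fields of degree at most $d!$ whose ramified primes have product at most $M^\eta$. For a small enough constant $\eta\in(0,1)$ there are $O(M^{1/6})$ of them. Apply Lemma 2.4, with $r=0$ and $2M$ in place of $M$, to a coordinate $j$ with $|J_j|=M$. It shows that $\alpha$ is free over each of these fields, except with total probability $O(M^{-1/6})$. By Claim 2.1, it remains to bound $\Pr[s(\alpha)>M^\eta]$.

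Put $\delta=\eta/(6n)$. We may assume that $M$ is large and that $k^{3b}\le M^\delta$, as otherwise the lemma is trivial. Condition on the coordinates with $|J_i|<M^\delta$. Then $R$ becomes a polynomial in the remaining coordinates, which include $j$. It is not zero, since $R(\beta(t))\ne0$ for $t$ outside the set $\Lambda$ constructed in Lemma 2.4. Its coefficients are $O(M^{\eta/3})$, so their greatest common divisor $s_0$ is at most $M^{\eta/2}$.

By the Schwartz–Zippel lemma, a prime $q\nmid s_0$ divides $R(\alpha)$ with probability $O(1/q+M^{-\delta})$. So the probability that some $q\in\Sigma$ with $q>k^3$ and $q\nmid s_0$ divides $R(\alpha)$ is $O(1/k)$.

Now take at most $b$ distinct primes $q\le k^3$ that do not divide $s_0$. Their product $s$ is at most $M^\delta$. Each residue class modulo $s$ of the remaining coordinates therefore has at most $2^n$ times its uniform probability. By the Chinese remainder theorem, $\Pr[s\mid R(\alpha)]=O(1/s)$.

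Let $\nu$ be the sum of $\log q$ over the primes $q\le k^3$ that divide $R(\alpha)$ but not $s_0$. Expanding $\nu^b$, and using $\sum_{q\le k^3}(\log q)^a/q=O(\log^ak)$ for $1\le a\le b$, we get $E\nu^b=O(\log^bk)$. Thus

$$\Pr[s(\alpha)>M^\eta]\le O(1/k)+\Pr\left[\nu>\tfrac\eta2\log M\right]=O\left(1/k+(\log k/\log M)^b\right).$$

Both $1/k$ and $M^{-1/6}$ are $O(\log^{-b}M)$, which completes the proof. $\square$

**Lemma 4.2** *For all large $y$, $\Pr[\sup_H\Delta_H>C\log^ny]\le\exp(-y^{1/4})$.*

**Proof:** The cells of size less than $y$ contribute $O(\log^ny)$ in total. Let $\Omega$ be a cell of size $M\ge y$, and put $k=\lceil\exp\sqrt{\log y\log M}\,\rceil$, so that $y\le k\le M$. The bound of Lemma 4.1 is at most $\varepsilon=C(\log y/\log M)^{n+1}$.

We extract disjoint sequences from $\Omega$ greedily, requiring each term to be free over the compositum of the fields of its predecessors in the same sequence. When a sequence reaches length $k$, we start a new one. By Lemma 4.1 we can continue as long as more than $\varepsilon|\Omega|$ vectors are unused. We obtain $r\le2|\Omega|/k$ sequences of length at most $k$. The unused vectors contribute at most $n\varepsilon$ to $\sum_{\alpha\in\Omega}\hat B(\alpha)\chi_\alpha$.

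By Claim 2.1, the $\chi_\alpha$ along each sequence are martingale differences, bounded by $n$. Take real coefficients $|a_\alpha|\le1/|\Omega|$, and let $Z_i$ be the sum of $a_\alpha\chi_\alpha$ over the $i$th sequence. The inequalities of Hölder and Azuma–Hoeffding give, for real $u$,

$$E\,e^{u\sum_iZ_i}\le\prod_i\left(E\,e^{ruZ_i}\right)^{1/r}\le\exp\left(\frac{r^2u^2kn^2}{2|\Omega|^2}\right)\le e^{2n^2u^2/k}.$$

Hence $|\sum_iZ_i|\le k^{-1/4}$, except with probability at most $2\exp(-\sqrt k/(8n^2))$.

Apply this to the real and imaginary parts of $\hat B(\alpha)$, for each of the $M^{O(1)}$ real boxes whose endpoints are multiples of $M^{-n-1}$. Rounding the endpoints of any other real box changes the sum over $\Omega$ by $O(1/M)$. So, except with probability $M^{O(1)}\exp(-\sqrt k/(8n^2))$,

$$\sup_B\Bigl|\sum_{\alpha\in\Omega}\hat B(\alpha)\chi_\alpha\Bigr|=O(\varepsilon+k^{-1/4}+1/M)=O\left((\log y/\log M)^{n+1}\right).$$

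We have $\sqrt k\ge y^{1/4}\exp(\frac14\sqrt{\log M})$. For large $y$, the exceptional probabilities of all cells of size at least $y$ therefore add up to at most $\exp(-y^{1/4})$. Outside these events, writing $M=2^l$, the total contribution of those cells is at most

$$C\sum_{l\ge\log_2y}l^{n-1}(\log y/l)^{n+1}=O(\log^ny).\qquad\square$$

Since $\Delta\le\sup_H\Delta_H$ almost surely, taking $y=\exp(c\lambda^{1/n})$ proves the upper bound in Theorem 1.2.

## 5 Primes with large discrepancy

For a real box $B$ and an integer $H\ge2$ put

$$w(\alpha)=\hat B(\alpha)\prod_i\left(1-\frac{|\alpha_i|}H\right),\qquad W(\sigma,\theta)=\sum_{\alpha\in\mathcal W,\ \|\alpha\|<H}w(\alpha)\chi_\alpha(\sigma)e(\langle\alpha,\theta\rangle).$$

**Claim 5.1** *There is a constant $C_1$ such that $pD_p\ge|W(\mathrm{Frob}_p,\theta)|-1$ for all primes $p\ge H^{C_1}$ and all $\theta\in\mathbb R^n$.*

**Proof:** Let $F_H(\theta)=\sum_{\|\alpha\|<H}\prod_i(1-|\alpha_i|/H)\,e(\langle\alpha,\theta\rangle)$ be the Fejér kernel. The weights $p^{-n}F_H(\theta+s/p)$, $s\in Z_p^n$, are nonnegative and add up to $1$. The average of $p\,ERR_p(B'+s)$ with these weights has absolute value at most $pD_p$. By (1), (4) and (6), it equals $W(\mathrm{Frob}_p,\theta)+O(H^{n+1}/p)$. $\square$

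We use boxes with sides $[0,1/2)$. The Fourier coefficient of this arc is $1/(\pi ia)$ at odd $a$, and $0$ at even $a\ne0$.

### 5.1 Two coordinates

Here we follow [Pal32, BC50]. Let $B$ have the side $[0,1/2)$ in coordinates $0$ and $2$, and the whole circle elsewhere. Only the polynomials $a+a'x^2$ with odd $a,a'$ contribute to $W$. For these, $f_p$ is the Legendre symbol $\left(\frac{-aa'}p\right)$. Hence, for $p\ge H^{C_1}$,

$$|W(\mathrm{Frob}_p,\vec0)|=\Bigl|\sum_{|a|<H,\ a\text{ odd}}\left(1-\frac{|a|}H\right)\frac1{\pi a}\left(\frac ap\right)\Bigr|^2.$$

Let $q$ be four times the product of the odd primes below $H$, so that $e^{cH}\le q\le e^{CH}$. Let $H$ be large and $p\equiv-1\pmod q$. Then $p\ge H^{C_1}$, and by quadratic reciprocity $\left(\frac ap\right)$ is the sign of $a$ throughout the sum. Therefore $pD_p\ge c\log^2H$.

These primes have density at least $e^{-CH}$, so $\Pr[\Delta\ge c\log^2H]\ge e^{-CH}$. This is the lower bound of Theorem 1.2 with $\kappa=2$. By Linnik's theorem [Lin44], one of these primes is at most $q^{O(1)}$, and so satisfies $\log\log p\le\log H+O(1)$. This proves the first assertion of Theorem 1.3.

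### 5.2 All coordinates

Assume now that $n\ge6$, and let $B=[0,1/2)^n$. We first find many frequencies with different splitting fields.

**Lemma 5.2** *For every large $H$ there is a set $\mathcal F$ of vectors with positive odd coordinates, each at most $H/2$, with the following properties. Every $P_\alpha$, $\alpha\in\mathcal F$, has Galois group $S_d$, the fields $K_\alpha$ are distinct, and $\sum_{\alpha\in\mathcal F}1/\rho(\alpha)\ge c\log^nH$.*

**Proof:** We use van der Waerden's congruence conditions. Fix three distinct primes $\ell_1,\ell_2,\ell_3>d$. Modulo these, fix monic separable polynomials of degree $d$ with nonzero constant terms, whose factorization types are $(d)$, $(d-1,1)$ and $(2,1,\dots,1)$, respectively. Any integer polynomial of degree $d$ with these reductions has group $S_d$.

Let $b>n$ be a constant to be chosen, and define $Y$ by $Y^{b+1}=H/2$. Let $\mathcal G$ be the set of $\alpha$ with positive odd coordinates such that $P_\alpha$ has these reductions and

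$$Y^b<\alpha_1\le Y^{b+1},\qquad\alpha_i\le Y\quad(i\ne1),\qquad\gcd(\alpha_0,\alpha_1)=\gcd(\alpha_{d-1},\alpha_d)=1.$$

The congruences have the fixed modulus $2\ell_1\ell_2\ell_3$, to which $\alpha_0$ and $\alpha_d$ are coprime. Möbius inversion in the two disjoint pairs of coordinates gives $\sum_{\mathcal G}1/\rho(\alpha)\ge c\log^nY$.

Call an irrational algebraic integer *small* if it has degree at most $d$ and all its conjugates are at most $Y^5$ in absolute value. There are at most $Y^{C_2}$ small numbers, and their splitting fields have discriminant at most $Y^{C_2}$, where $C_2$ does not depend on $b$. Take $b\ge3C_2$.

Delete from $\mathcal G$ every $\alpha$ that fails to be free over one of these splitting fields. Fix the coordinates other than $\alpha_1$, and apply Lemma 2.4 in dyadic ranges of $\alpha_1$. The deleted values satisfy $\sum1/\alpha_1=O(Y^{C_2-b/3})=O(1)$. The total loss is $O(\log^{n-1}Y)$, so the remaining vectors still have $\sum1/\rho(\alpha)\ge c\log^nY$.

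If $\xi$ is a root of a remaining $P_\alpha$, then $\mathbb Q(\xi)$ contains no small number. Indeed, $S_d$ is primitive, so such a number would generate $\mathbb Q(\xi)$, and $\alpha$ would have been deleted.

We next locate the roots. Write $t=\alpha_1$, and note that the other coefficients add up to at most $nY$. By Rouché's theorem exactly one root $\xi_\alpha$ lies in the unit disc. The equation $P_\alpha(\xi_\alpha)=0$ gives

$$\frac1{2t}\le|\xi_\alpha|\le\frac{nY}t.\tag{7}$$

Any other root $x$ satisfies $t|x|\le nY|x|^d$. In particular $|x|\ge2nY$, and so $|x|^d\le t|x|+|x|^d/2$. Thus

$$\frac t{nY}\le|x|^{d-1}\le2t.\tag{8}$$

We claim that the subfield $\mathbb Q(\xi_\alpha)$ of $\mathbb C$ determines $\alpha$ among the remaining vectors. Suppose that $\mathbb Q(\xi_\alpha)=\mathbb Q(\xi_{\alpha'})$, and put $u=\xi_\alpha/\xi_{\alpha'}$. Every embedding other than the inclusion sends both generators outside the unit disc. The numbers $\alpha_1$ and $\alpha'_1$ differ by a factor of at most $Y$. So by (7) and (8), all conjugates of $u$ are at most $2nY^2$ in absolute value.

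Now $\alpha_d\alpha'_0u$ is an algebraic integer with conjugates at most $2nY^4\le Y^5$. It is not small, so $u$ is rational. It follows that $P_{\alpha'}(x)$ is a rational multiple of $P_\alpha(ux)$.

For any prime $\ell$, the $\ell$-adic valuation of $\alpha'_i/\alpha_i$ is therefore an affine function of $i$. By the two coprimality conditions, this function has a zero in the real interval $[0,1]$ and another in $[d-1,d]$. It vanishes identically, and $\alpha=\alpha'$.

Each $K_\alpha$ has $O(1)$ subfields, so it is shared by $O(1)$ of the remaining vectors. Form $\mathcal F$ by keeping, for each field, a vector with the least $\rho(\alpha)$. $\square$

**Lemma 5.3** *For $n\ge6$ and every large $H$ there are $\sigma$ and $\theta$ with $|W(\sigma,\theta)|\ge c\log^nH$.*

**Proof:** Let $L_H$ be the compositum of all $K_\gamma$ with $\gamma\in\mathcal W$ and $\|\gamma\|<H$. Let $G$ be its Galois group and $G'$ the commutator subgroup. For $\alpha\in\mathcal F$, the action on $V_\alpha$ maps $G'$ onto the alternating group $\mathrm{Alt}_d$. This group is simple and nonabelian, since $d\ge5$.

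The kernel $G'_\alpha$ of this map determines $K_\alpha$. Indeed, $\mathrm{Alt}_d$ has trivial centralizer in $S_d$, so the conjugation action of $G$ on $G'/G'_\alpha$ has kernel $\mathrm{Gal}(L_H/K_\alpha)$. The kernels $G'_\alpha$ are thus distinct, and by Goursat's lemma $G'$ maps onto $\prod_{\alpha\in\mathcal F}\mathrm{Alt}_d$.

Consequently, for every $S\subset\mathcal F$ the product $\prod_{\alpha\in S}\chi_\alpha$ is an irreducible character of $G'$ of degree $(d-1)^{|S|}$. If $|S|\ge2$, it is orthogonal on $G'$ to every $\chi_\gamma$ with $\|\gamma\|<H$, because these have degree at most $d-1$.

We now use a Riesz product, as in Sidon's theorem on lacunary series. Put

$$\varepsilon_\alpha(\theta)=\frac{\mathrm{Re}\bigl(w(\alpha)e(\langle\alpha,\theta\rangle)\bigr)}{n|w(\alpha)|},\qquad\mu_\theta(\sigma)=\prod_{\alpha\in\mathcal F}\bigl(1+\varepsilon_\alpha(\theta)\chi_\alpha(\sigma)\bigr).$$

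The function $\mu_\theta$ is nonnegative and has mean $1$ on $G'$. By the orthogonality above,

$$E_{\sigma\in G'}\bigl[W(\sigma,\theta)(\mu_\theta(\sigma)-1)\bigr]=\sum_{\alpha\in\mathcal F}\varepsilon_\alpha(\theta)\sum_\gamma w(\gamma)\langle\chi_\gamma,\chi_\alpha\rangle_{G'}\,e(\langle\gamma,\theta\rangle).$$

Integrate over $\theta\in[0,1]^n$. Only the terms $\gamma=\pm\alpha$ survive. Since $\chi_{-\alpha}=\chi_\alpha$ and $w(-\alpha)=\overline{w(\alpha)}$, the right side becomes $\frac1n\sum_{\mathcal F}|w(\alpha)|$. The left side is at most $2\max|W|$ in absolute value. Finally, $|w(\alpha)|\ge(2\pi)^{-n}/\rho(\alpha)$ on $\mathcal F$, and Lemma 5.2 applies. $\square$

**Proof of Theorems 1.2 and 1.3, concluded:** Let $\mathcal C\subset G$ be the conjugacy class of the element given by Lemma 5.3. By Claim 5.1, every prime $p\ge H^{C_1}$ with Frobenius class $\mathcal C$ has $pD_p\ge c\log^nH$. Since $|G|\le(d!)^{(2H)^n}$, Chebotarev's theorem gives

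$$\Pr[\Delta\ge c\log^nH]\ge e^{-CH^n}.$$

This is the lower bound of Theorem 1.2 with $\kappa=n$.

Under the Riemann hypothesis for the zeta function of $L_H$, Lagarias and Odlyzko [LO77] show that the number of primes $p\le x$ with Frobenius class $\mathcal C$ is

$$\frac{|\mathcal C|}{|G|}\,\mathrm{Li}(x)+O\left(\sqrt x\,(\log\mathrm{disc}\,L_H+|G|\log x)\right).$$

The primes that ramify in $L_H$ have product $s\le\exp(CH^n\log H)$. The standard bound $\mathrm{disc}\,L_H\le(s|G|)^{|G|}$ then gives $\log\mathrm{disc}\,L_H\le e^{CH^n}$. For $x=\exp(C_3H^n)$, with $C_3$ a large constant, the count therefore exceeds $H^{C_1}$. So one of these primes lies between $H^{C_1}$ and $x$. It satisfies $pD_p\ge c\log^nH$ and $\log\log p=O(\log H)$. Letting $H\to\infty$ proves the second assertion of Theorem 1.3. $\square$

## 6 Conclusion and Open questions

For fixed $n\ge3$ and a typical prime, the box discrepancy of $A_p^n$ has order $1/p$, as for a random set of the same size. For $n\ge6$, the exponent $n$ of the classical bound reappears as the exact exponent in the tail of the limit law. For $n=3,4,5$ our two tail bounds do not match, because the proof of Lemma 5.3 needs $\mathrm{Alt}_{n-1}$ to be simple and nonabelian.

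The tail suggests that $D_p=O((\log\log p)^n/p)$ for every prime. We have not improved the bound $O(\log^np/p)$ for all primes. A bound $o(\log^2p/p)$ would already improve the Pólya–Vinogradov inequality for the Legendre symbol. It would also be interesting to know whether the mean of $\Delta$ grows only polynomially with $n$.
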